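\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\block}{\texttt{block}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\sa}{\mathtt{a}}
\newcommand{\sbb}{\mathtt{b}}
\newcommand{\se}{\mathtt{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\title{The Half-Exponential Cost of Multiple Modes\\
in Logic Programs with \block\ Declarations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of replacing separate versions of a
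predicate, one for each mode, by a single logic program. Programs have no
built-ins, and the modes have pairwise incomparable sets of input
positions. One argument is an arbitrary ground term that is always input,
and the others are strings. The cost of a query for a version is the size
of its search tree plus the sizes of the input and output strings. We show
that, up to polynomials, a slowdown from $t$ to $g_i(t)$ in each mode $i$
can always be achieved if and only if $g_i(g_j(t))\geq 2^t$ for all
$i\neq j$. When all modes are treated alike, the threshold is therefore
\emph{half-exponential}. The upper bound is attained by programs with
\block\ declarations that are well fed, in the sense of Smaus, Hill and
King, in every mode. The lower bound holds for all definite programs and
all selection rules.
\end{abstract}

\section{Introduction}

A predicate that is needed in several modes can be provided in two ways.
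One can keep a separate version for each mode~\cite{N92,mercury}, or one
can write a single program and let delay declarations adapt its execution
to the query. Smaus, Hill and King~\cite{SHK} give verification methods for
the second approach. They show that \block\ declarations, which only test
whether arguments are variables, suffice for many programs to terminate in
several modes. They leave open which approach is preferable, and their
theorems do not say how long the single program runs.

In this paper we determine how much efficiency a single program may have to
give up. We start from one version for each mode. The versions compute the
same relation but may use unrelated algorithms. We ask for one program that
has cost at most $g(t)$ whenever the appropriate version has cost $t$.

The following heuristic suggests the answer. A delay declaration can
postpone an atom, but cannot remove it. Hence an answer has the same
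refutations in all modes, apart from the order of the steps. Suppose that
an answer costs $s$ in one mode and much more, say $t$, in another. If its
refutation contains the long computation, then the cheap mode pays $t$. If
it contains only the short one, then the expensive mode has to search for
it and pays about $2^s$. The first option is affordable when $t\leq g(s)$,
and the second when $2^s\leq g(t)$. Together they cover all cases when
\[
  g(g(s))\geq 2^s .
\]
A function for which equality holds is called \emph{half-exponential}. It
outgrows every quasi-polynomial function.

Our main result, Thm.~\ref{main}, says that this condition is both
sufficient and necessary, up to polynomials. It has three features.

(a) For sufficiency, we merge the versions into one program that is
permutation simply typed and well fed in all the modes at once. Thus it
meets the conditions of the second termination method of~\cite{SHK}.

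(b) For necessity, we allow every definite program and every selection
rule, even a non-computable one, and we use no unproved assumption from
complexity theory. Consequently, in our setting, the worst-case overhead of
the programs of~\cite{SHK} cannot be improved by weaker correctness
conditions, richer delay declarations or better scheduling.

(c) Both directions hold for any number of modes, each with its own
overhead. We thus obtain the whole trade-off between the modes.

The setting has some restrictions. There are no built-ins, in particular no
\texttt{var/1}, with which a program could simply call the right version.
Floundering is not accepted as an outcome. No mode has all the input
positions of another. Finally, the arguments that change mode are strings,
and their sizes count towards the cost. There is one further argument,
always input, which can be thought of as a table. A version pays only for
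the parts of the table that it visits, and the lower bound exploits this.

The next section recalls the concepts we need. Section~\ref{versions-sec}
states the main theorem. Section~\ref{merge-sec} constructs the merged
program, and Sec.~\ref{lower-sec} gives the lower bound.
Section~\ref{whole-sec} explains why the whole table is not charged for.
Section~\ref{related-sec} reviews related work, and
Sec.~\ref{discussion-sec} discusses what remains open.

\section{Basic Concepts and Notations}

\subsection{Standard Notions}

We follow~\cite{A97,SHK}. A {\bf program} is a finite set of definite
clauses together with \block\ declarations. The \block\ declaration of a
predicate lists sets of argument positions. An atom is {\bf blocked} if it
has variables in all positions of one of these sets, and {\bf selectable}
otherwise. A derivation is {\bf delay-respecting} if it selects only
selectable atoms. It {\bf flounders} if it reaches a non-empty query whose
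atoms are all blocked.

In an {\bf SLD-tree}, each non-empty query has a selected atom, and one
child for each clause whose head unifies with that atom. The atom may be
chosen in any way, regardless of the \block\ declarations. The tree is an
{\bf LD-tree} if the leftmost atom is always chosen, and
{\bf delay-respecting} if all its derivations are. Its {\bf size} is its
number of nodes. If a refutation of $Q$ computes $\theta$, then $Q\theta$
is a {\bf computed instance} of $Q$. All SLD-trees of $Q$ yield the same
computed instances, up to renaming~\cite{A97}.

We write $|t|$ for the number of symbols in a term $t$. Logarithms are to
base $2$.

\subsection{Well Fed Programs}

We recall the definitions of \cite[Secs.~3 and~5]{SHK}, specialised to
permutation simply typed programs. A {\bf mode} of a program makes each
argument position an input or an output position. Each position also has a
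{\bf type}, which is a set of terms closed under instantiation. The set of
all terms is the {\bf variable type}. A term is {\bf flat} if it is a
variable or a function symbol applied to distinct variables. Writing inputs
first, a clause
\[
p(\vect{t}_0,\vect{s}_{k+1})\leftarrow
p_1(\vect{s}_1,\vect{t}_1),\dots,p_k(\vect{s}_k,\vect{t}_k)
\]
is {\bf simply typed} if
\begin{itemize}
\item $\vect{t}_1,\dots,\vect{t}_k$ consists of distinct variables, and for
$j\geq1$, no variable of $\vect{t}_j$ occurs in
$\vect{t}_0,\vect{s}_1,\dots,\vect{s}_j$;
\item for $1\leq j\leq k+1$, every substitution that makes
$\vect{t}_0,\dots,\vect{t}_{j-1}$ correctly typed makes $\vect{s}_j$
correctly typed;
\item each term in $\vect{t}_0$ is flat, has a correctly typed instance,
and is a variable if its position has the variable type.
\end{itemize}
It is {\bf input-linear} if no variable occurs twice in $\vect{t}_0$. It is
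{\bf permutation simply typed} if it becomes simply typed when its body is
suitably reordered. A body atom is in a {\bf safe position} if all atoms
that precede it in the reordered body also precede it in the text. Queries
are treated as clauses whose head has no arguments, and a program has one
of these properties if all its clauses do.

An input position is {\bf bound} if some clause head has a non-variable
term there. A program has {\bf input selectability} if an atom with
variables in its output positions is selectable whenever its inputs of
non-variable type are non-variable, and only when its bound inputs are
non-variable. A predicate is {\bf robust} if every simply typed one-atom
query using it has only finite delay-respecting derivations.

A permutation simply typed, input-linear program with input selectability
is {\bf well fed} if for each body atom, either the atom is in a safe
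position, or its predicate and all predicates that this predicate depends
on are robust.

\begin{lemma}[{\cite[Lemma~3.11 and Cor.~3.12]{SHK}}]\label{persist}
Let a program be permutation simply typed and input-linear. Consider a
derivation step from a permutation simply typed query, where the selected
atom is non-variable in its bound input positions. Then the most general
unifier (MGU) first matches the inputs of the head to those of the atom,
and then binds the output variables of the atom. The resolvent is
permutation simply typed. If program and query are simply typed, then the
leftmost atom meets the assumption, and LD-resolvents are simply typed.
\end{lemma}

Given input selectability, derivations of such programs and queries do not
flounder, since the first atom of the reordered query has correctly typed
inputs.

\section{Versions and Overheads}\label{versions-sec}

A {\bf table} is a ground term over $\se/0$, $\sa/1$, $\sbb/1$,
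$\mathtt{node}/2$ and $\mathtt{rule}/3$. A {\bf string} is a ground term
over $\se$ and the {\bf letters} $\sa$ and $\sbb$. We consider a predicate
$\mathtt{p}$ whose arguments are a table $z$ and $n$ strings
$x_1,\dots,x_n$. A {\bf relation} is a set of such atoms
$\mathtt{p}(z,x_1,\dots,x_n)$.

Throughout, we fix $m\geq2$ sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$,
none of which contains another. Let $O_i$ be the complement of $I_i$. In
{\bf mode $i$}, the inputs of $\mathtt{p}$ are $z$ and the $x_k$ with
$k\in I_i$. An {\bf $i$-query} is an atom using $\mathtt{p}$ that has
correctly typed inputs and distinct variables as outputs in mode $i$.

For $Q=\mathtt{p}(z,t_1,\dots,t_n)$, let $\|Q\|=|t_1|+\dots+|t_n|$, and let
$R(Q)$ be the set of instances of $Q$ in a relation $R$. Note that
$\|Q\|\geq n\geq2$. A program {\bf computes $R$ in mode $i$} if the
computed instances of every $i$-query $Q$ are exactly the atoms in $R(Q)$.

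\begin{defi}[version]
A {\bf version} of $R$ for mode $i$ is a simply typed, input-linear
program, with $\mathtt{p}$ in mode $i$, that computes $R$ in mode $i$ and
has a finite LD-tree for every $i$-query $Q$. Its {\bf cost} is
\[
\cost_i(Q)=(\text{size of the LD-tree of }Q)+\|Q\|+\sum_{A\in R(Q)}\|A\|.
\]
\end{defi}

\begin{defi}[overhead]
An {\bf overhead} is a non-decreasing function $g$ on the positive integers
such that $g(t)\geq t$, and such that $g(s)\leq t$ can be decided in time
polynomial in $s+t$. For an integer $c\geq1$, we write
$g^{[c]}(t)=g(t^c)^c$. This is again an overhead.
\end{defi}

The phrase ``up to polynomials'' always refers to replacing $g$ with some
$g^{[c]}$.

\begin{theorem}\label{main}
For overheads $g_1,\dots,g_m$, the following are equivalent.
\begin{enumerate}
\item\label{strong}
For every relation $R$ and every choice of versions for the modes
$1,\dots,m$, there are a program $P$ and a constant $c$ such that for each
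$i$: $P$ computes $R$ in mode $i$; $P$ is permutation simply typed and well
fed in a mode where $\mathtt{p}$ has mode $i$; and \emph{every}
delay-respecting SLD-tree of every $i$-query $Q$ has size at most
$g_i^{[c]}(\cost_i(Q))$.
\item\label{weak}
For every relation $R$ and every choice of versions for the modes
$1,\dots,m$, there are a program $P$ and a constant $c$ such that for each
$i$: $P$ computes $R$ in mode $i$; and every $i$-query $Q$ has \emph{some}
SLD-tree of size at most $g_i^{[c]}(\cost_i(Q))$.
\item\label{half}
There is a constant $c$ such that
$g_i^{[c]}\bigl(g_j^{[c]}(t)\bigr)\geq2^t$ for all $i\neq j$ and $t\geq2$.
\end{enumerate}
\end{theorem}

Statement (\ref{strong}) implies (\ref{weak}) because there is no
floundering. We show in Sec.~\ref{merge-sec} that (\ref{half}) implies
(\ref{strong}), and in Sec.~\ref{lower-sec} that (\ref{weak}) implies
(\ref{half}). In (\ref{half}), it suffices to consider large $t$, since
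finitely many exceptions disappear when $c$ is increased.

\begin{example}
Suppose all modes have the same overhead $g$. No quasi-polynomial overhead
$g(t)=2^{\lceil\log t\rceil^k}$ satisfies (\ref{half}). The overhead
$g(t)=\max\bigl(t,2^{2^{\lceil\sqrt{\log t}\rceil}}\bigr)$ does, although
it is eventually below $2^{t^\varepsilon}$ for every $\varepsilon>0$.

For an overhead exactly on the threshold, let $g(1)=1$, $g(2)=2$ and
$g(3)=4$. For $t\geq4$, let $g(t)=2^s$ if $t=g(s)$ for some $s<t$, and
$g(t)=g(t-1)+1$ otherwise. By induction, $g(t)\leq2^{t-1}$ and $g$ is
strictly increasing. We have $g(g(t))=2^t$ for all $t\geq3$.
\end{example}

\begin{example}
One mode can be favoured: we may take $g_1(t)=t$ and $g_i(t)=2^t$ for
$i>1$. Conversely, if $g_1$ is a polynomial, then every other $g_i(t)$ must
eventually exceed $2^{t^\varepsilon}$, for some $\varepsilon>0$.
\end{example}

\section{Merging Versions into a Well Fed Program}\label{merge-sec}

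The merged program contains one machine for each mode. In mode $i$, the
$i$th machine searches for an answer. The other machines cannot be
discarded, and so it tells each of them exactly which steps to take.

\subsection{Machines}

A {\bf machine} has finitely many states, registers holding ground terms,
and output streams. There are four kinds of state.
\begin{itemize}
\item An \emph{assignment} has one transition. It sets a register to a term
built from function symbols and register contents.
\item An \emph{inspection} of a register has finitely many transitions, at
most one for each function symbol $f$. This transition applies if the
register holds $f(t_1,\dots,t_k)$, and it copies $t_1,\dots,t_k$ into
designated registers.
\item A \emph{guess} has two transitions, either of which may be taken.
\item An \emph{accepting} state ends the run and closes every stream with
$\se$.
\end{itemize}
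A run rejects if it is stuck in a non-accepting state. Each transition may
also append one unary function symbol to any of the streams. Registers that
hold no input initially hold $\se$. A machine without guesses is
{\bf deterministic}. Machines can simulate Turing machines, using two
registers for each tape, and they can store subterms of a table without
traversing them. We therefore describe them informally.

We translate each state $q$ into a predicate $q(\vect{R},T,\vect{W})$,
whose arguments are the registers, a {\bf token} and the streams. A
transition from $q$ to $q'$, and an accepting state $q$, become
\[
q(\vect{r},T,\vect{w})\leftarrow q'(\vect{r}',T,\vect{W})
\qquad\text{and}\qquad
q(\vect{R},\se,\se,\dots,\se),
\]
respectively. Here $\vect{r}$ consists of distinct variables, except that
an inspected register is filled with $f$ applied to further distinct
variables. The vector $\vect{r}'$ gives the new register contents. A
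component of $\vect{w}$ is $f(W)$ if the transition appends $f$ to the
stream $W$, and $W$ otherwise. Streams used for strings have the type of
strings, and all other positions have the type of ground terms.

These clauses have two modes, and the registers are input in both. In the
{\bf active} mode, the token is input and the streams are output. In the
{\bf passive} mode, the streams are input and the token is output. In
either mode, the clauses are simply typed and input-linear. An active
machine explores all its runs. A passive machine follows a run only as long
as the run agrees with the given streams.

An {\bf enumerator} of $R$ for mode $i$ is a deterministic machine that is
started with the inputs of an $i$-query $Q$ in its registers, and always
halts with a list of the atoms in $R(Q)$, without repetitions, in a
register. An atom is represented by its $n$ strings. We write $t_i(Q)$ for
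the running time. By adding a final pass over the strings, we ensure
\begin{equation}\label{pass}
t_i(Q)\geq\|Q\|+\sum_{A\in R(Q)}\|A\|.
\end{equation}

\begin{lemma}\label{enum}
For each version there is an enumerator such that $t_i(Q)$ is polynomial in
$\cost_i(Q)$. For each enumerator there is a version such that $\cost_i(Q)$
is polynomial in $t_i(Q)$. (\emph{Proof in the Appendix})
\end{lemma}

\subsection{Balancing the Modes}\label{balance-subsec}

Let $E_1,\dots,E_m$ be enumerators of $R$ for the $m$ modes, and let
$f_1,\dots,f_m$ be overheads such that
\begin{equation}\label{compose}
f_i(f_j(s))\geq2^s\qquad\text{for all } i\neq j \text{ and } s\geq2 .
\end{equation}
For a correctly typed atom $A$, let $A^{(j)}$ be the $j$-query that has $A$
as an instance. The {\bf budget} of $A\in R$ is
\[
r(A)=\min_j f_j\bigl(t_j(A^{(j)})\bigr).
\]
Intuitively, it is the length of a refutation that every mode can afford.
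By (\ref{pass}), we have $r(A)\geq\|A\|\geq2$. Moreover, $r(A)$ is the
least $t$ such that some $E_j$ halts on $A^{(j)}$ after $s\leq t$ steps
with $f_j(s)\leq t$. Hence $r(A)$, and the least $j$ attaining the minimum,
can be computed from $A$ in time polynomial in $r(A)$.

We now define a machine $M_i$ for each mode. It has string streams $Y_k$
for $k\in O_i$, and further streams $U_0,\dots,U_m$. Nothing is ever
appended to $U_0$. The machine is started on an $i$-query $Q$ and works in
two phases.

\paragraph{First phase.} For $t=1,2,\dots$, perform the following round.
\begin{itemize}
\item[(i)] Run $E_i$ on $Q$ for $t$ steps. If it halts, guess an atom $A$
in its list and leave the loop, rejecting if the list is empty.
\item[(ii)] Otherwise, guess whether to go on to the next round. If not,
guess $j\neq i$, find the largest $s\geq2$ with $f_j(s)\leq t$, and guess a
correctly typed instance $A$ of $Q$ with $\|A\|\leq s$. Reject if there is
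no such $s$ or $A$. Run $E_j$ on $A^{(j)}$ for $s$ steps. Leave the loop if
it halts and lists $A$, and reject otherwise.
\end{itemize}
After the loop, compute $r(A)$ and store a string of $r(A)$ letters $\sa$
in a register $B$. Guesses are made bit by bit, with one sequence of bits
for each alternative. Every transition of this phase has its own unary
function symbol as a name, and appends this name to $U_i$.

For $A\in R$, we single out the {\bf canonical} run of this phase on
$A^{(i)}$. If $t_i(A^{(i)})\leq r(A)$, it continues until $E_i$ halts and
then picks $A$. Otherwise it continues until round $r(A)$, where it guesses
the least $j$ with $f_j(t_j(A^{(j)}))=r(A)$, and then $A$. These guesses
are permitted and succeed: we have $j\neq i$ because
$f_i(t_i(A^{(i)}))\geq t_i(A^{(i)})>r(A)$, and
$s\geq t_j(A^{(j)})\geq\|A\|$.

Round $t$ takes time polynomial in $t$, so the canonical run has length
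polynomial in $r(A)$. Given $A$, a deterministic machine can replay it in
time polynomial in $r(A)$.

\paragraph{Second phase.} For each $k\in O_i$, write the $k$th string of
$A$ to $Y_k$. For each $j\neq i$, replay the canonical first phase of $M_j$
for $A$ on fresh registers, writing the names of its transitions to $U_j$.
Then accept.

\medskip
This phase is deterministic, and it takes at most $r(A)^c$ transitions for
some constant $c$. To obtain robustness, we equip it with a clock. There
are $c$ counters, which are set to $B$ when the phase begins. Before each
of the transitions just described, the machine finds the first counter of
the form $\sa(\dots)$, removes this letter, and resets all earlier counters
to $B$. If there is no such counter, it rejects. The clock allows
$(r(A)+1)^c-1\geq r(A)^c$ transitions, and so it never interrupts a run
that began with an $i$-query.

The {\bf canonical run} of $M_i$ for $A$ consists of the canonical first
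phase followed by the second phase.

\begin{lemma}\label{machines}
\begin{enumerate}
\item\label{few} On an $i$-query $Q$, the number and the length of the runs
of $M_i$ are polynomial in $f_i(t_i(Q))$. Each accepting run finds an atom
in $R(Q)$.
\item\label{agree} For $A\in R$, the canonical runs of $M_1,\dots,M_m$
accept, have length polynomial in $r(A)$, and write the same terms to
$U_0,\dots,U_m$.
\item\label{mortal} From any state of its second phase, and with any ground
terms in its registers, $M_i$ halts.
\end{enumerate}
\end{lemma}

\begin{proof}
(\ref{few}) There are at most $t_i(Q)$ rounds. By (\ref{pass}), step (i)
offers at most $t_i(Q)$ atoms. The atom guessed in step (ii) is described
by at most $s$ symbols from $\{\sa,\sbb,\se\}$. By (\ref{compose}), the
number of alternatives for each $j$ is thus at most
\[
4^s\leq f_i(f_j(s))^2\leq f_i(t)^2\leq f_i(t_i(Q))^2 .
\]
This bounds the number of runs. The loop is only left with $A\in R(Q)$, and
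the rest of the run takes time polynomial in $r(A)\leq f_i(t_i(Q))$.

(\ref{agree}) Acceptance and length were shown above. Each of these runs
writes $\se$ to $U_0$, and the names of the canonical first phase of $M_j$
to $U_j$, for all $j\geq1$.

(\ref{mortal}) Consider the vector of the sizes of the counters, with the
last counter most significant. After the initialisation, each tick of the
clock decreases this vector lexicographically, and the number of
transitions between ticks is bounded.
\end{proof}

\subsection{The Merged Program}

The program $P$ consists of the clauses of $M_1,\dots,M_m$ and those in
Fig.~\ref{merged-fig}. There $\mathtt{start}_j$ is the initial state of
$M_j$, the vector $\vect{e}$ fills its remaining registers with $\se$,
$\vect{Y}_J$ lists the $Y_k$ with $k\in J$, and
$\vect{U}=U_0,\dots,U_m$. The $\mathtt{copy}$ and $\mathtt{gate}$ atoms
serve to hand a token to the right machine.

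\begin{figure}[ht]
\hrule
\begin{align*}
&\mathtt{p}(Z,X_1,\dots,X_n)\leftarrow\\
&\quad\mathtt{copy}_1(X_1,Y_1,T_{11},\dots,T_{m1}),\ \dots,\
      \mathtt{copy}_n(X_n,Y_n,T_{1n},\dots,T_{mn}),\\
&\quad\mathtt{gate}_1(T_{11},\dots,T_{1n},T_1),\ \dots,\
      \mathtt{gate}_m(T_{m1},\dots,T_{mn},T_m),\\
&\quad\mathtt{start}_1(Z,\vect{Y}_{I_1},\vect{e},T_1,\vect{Y}_{O_1},\vect{U}),
 \ \dots,\
 \mathtt{start}_m(Z,\vect{Y}_{I_m},\vect{e},T_m,\vect{Y}_{O_m},\vect{U}).\\[1ex]
&\mathtt{copy}_k(\se,\se,\se,\dots,\se).\\
&\mathtt{copy}_k(\sa(X),\sa(Y),\vect{T})\leftarrow
 \mathtt{copy}_k(X,Y,\vect{T}).\\
&\mathtt{copy}_k(\sbb(X),\sbb(Y),\vect{T})\leftarrow
 \mathtt{copy}_k(X,Y,\vect{T}).\\[1ex]
&\mathtt{gate}_j(\se,\dots,\se).
\end{align*}
\caption{Connecting the machines ($1\leq k\leq n$, $1\leq j\leq m$)}
\label{merged-fig}
\medskip\hrule
\end{figure}

The first two positions of $\mathtt{copy}_k$ have the type of strings, and
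the token positions have the type of ground terms. Mode $i$ of $\mathtt{p}$
is extended to $P$ as follows.
\begin{itemize}
\item For $k\in I_i$, $\mathtt{copy}_k$ runs {\bf forwards}: its first
position is its only input. For $k\in O_i$, it runs {\bf backwards}: its
first position is its only output.
\item The input positions of $\mathtt{gate}_i$ are those in $I_i$. For
$j\neq i$, the input positions of $\mathtt{gate}_j$ are those in
$I_i\cup\{n+1\}$.
\item $M_i$ is active and all other machines are passive.
\end{itemize}
Each predicate now has $m$ sets of input positions. Its \block\ declaration
lists every set of positions that intersects all $m$ of them.

\begin{theorem}\label{merged}
In each mode $i$, the program $P$ is permutation simply typed and well fed,
and it computes $R$. Every delay-respecting SLD-tree of an $i$-query $Q$
has size polynomial in $f_i(t_i(Q))$. (\emph{Proof in the Appendix})
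\end{theorem}

It follows that (\ref{half}) implies (\ref{strong}) in Thm.~\ref{main}:
take the enumerators given by Lemma~\ref{enum}, and let $f_i=g_i^{[c]}$.

\section{Short Refutations and Large SLD-Trees}\label{lower-sec}

The construction above resorts to blind guessing. We now give a relation
for which no program can do substantially better.

\subsection{Checking and Finding Proofs}

A string $w$ serves as an {\bf address} in a term: we let $t/\se=t$,
$\mathtt{node}(t,t')/\sa(w)=t/w$ and $\mathtt{node}(t,t')/\sbb(w)=t'/w$. In
all other cases the result is undefined. We also use strings as
propositions, with $\se$ standing for \emph{true}. A {\bf rule} is a term
$\mathtt{rule}(y,y',y'')$ whose arguments are strings. We write it as
$y\Leftarrow y',y''$.

\begin{defi}[proof]
A {\bf proof of $y$ from} a table $z$ is a non-empty sequence of distinct
addresses $w_1,\dots,w_k$ such that each $z/w_j$ is a rule, each premise of
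this rule is $\se$ or the conclusion of an earlier one, and the last
conclusion is $y$. Its {\bf weight} is $\sum_j(|w_j|+|z/w_j|)$.
\end{defi}

We code a proof as a string by writing $\sa$ before each letter and $\sbb$
after each address. We also fix the goal $G=\sa(\se)$.

A given proof can be checked in time polynomial in its weight. The absence
of any proof can be established by forward chaining, in time polynomial in
$|z|$. The following theorem implies that one program cannot do both. If
$Q$ is an atom containing the variable $Z$, we write $Q[z]$ for the result
of replacing $Z$ with $z$.

\begin{theorem}\label{tradeoff}
Let $P$ be a program and $Q$ an atom containing $Z$. Suppose $Q[z]$ has no
refutation whenever $G$ has no proof from the table $z$. Then for all
sufficiently large integers $\ell$, and all integers $h\geq1$ with
$(h+2)^2\leq\ell$, at least one of the following holds.
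\begin{itemize}
\item[(a)] There is a table $z$ from which $G$ has a proof of weight at
most $50(h+2)^2\log\ell$, but $Q[z]$ has no refutation of length at most
$\ell$.
\item[(b)] There is a table $z$ with $\ell^{22}\leq|z|\leq\ell^{23}$ from
which $G$ has no proof, and every SLD-tree of $Q[z]$ has size at least
$\ell^h/16$.
\end{itemize}
(\emph{Proof in the Appendix, using Subsec.~\ref{pyramid-subsec}})
\end{theorem}

\begin{coro}
Make the assumptions of Thm.~\ref{tradeoff}. Suppose that whenever $G$ has
a proof of weight $W$ from $z$, the query $Q[z]$ has a refutation of length
at most $W^c$, where $c\geq1$ is a constant. Then for some $\varepsilon>0$,
there are infinitely many $z$ from which $G$ has no proof and for which
every SLD-tree of $Q[z]$ has size at least $2^{|z|^\varepsilon}$.
\end{coro}

\begin{proof}
Let $h=\lfloor\ell^{1/(3c)}\rfloor$. Then (a) fails for all large $\ell$,
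and so (b) holds.
\end{proof}

We can now complete the proof of the main theorem.

\begin{proof}[Proof that (\ref{weak}) implies (\ref{half}) in
Thm.~\ref{main}]
Fix $i\neq j$, and choose $k\in I_i\setminus I_j$ and
$k'\in I_j\setminus I_i$. Let $R$ consist of the atoms
$\mathtt{p}(z,x_1,\dots,x_n)$ where $x_k$ codes a proof of $x_{k'}$ from
$z$ and all other strings are $\se$. Let $Q$ be the atom such that $Q[z]$
is the $j$-query with table $z$, with $x_{k'}=G$, and with $\se$ in all
other input positions.

There is an enumerator for every mode, which tries all sequences of
distinct addresses in $z$. For mode $i$, we use instead an enumerator that
just checks the given proof. For mode $j$, we first apply forward chaining,
and stop if the given proposition has no proof. By Lemma~\ref{enum}, there
are versions and an integer $b\geq1$ such that
\begin{itemize}
\item $\cost_i(A^{(i)})\leq W^b$ if $A\in R$ contains a proof of weight
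$W$, and
\item $\cost_j(Q[z])\leq(|z|+1)^b$ if $G$ has no proof from $z$.
\end{itemize}
Let $P$ and $c$ be given by (\ref{weak}). Since $P$ computes $R$ in mode
$j$, Thm.~\ref{tradeoff} applies to $P$ and $Q$. Let $h$ be large and
$\ell=g_i^{[c]}(h^{4b})$. We claim that
\begin{equation}\label{claim}
g_j^{[c]}(\ell^{24b})\geq2^h .
\end{equation}
This is immediate if $\ell\geq2^h$. Otherwise
$50(h+2)^2\log\ell\leq h^4\leq\ell$. Consider a proof of $G$ from some $z$
of weight at most $h^4$, and the corresponding atom $A\in R$. The query
$A^{(i)}$ has an SLD-tree of size at most $\ell$, and this tree contains a
refutation with computed instance $A$. Hence $A$ has a refutation of length
at most $\ell$. By the Lifting Lemma~\cite{A97}, so does the more general
query $Q[z]$. Thus (a) fails, and (b) yields
$2^h\leq\ell^h/16\leq g_j^{[c]}(\ell^{24b})$.

By (\ref{claim}), we have $g_j^{[c']}(g_i^{[c']}(h))\geq2^h$ for $c'=24bc$
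and all large $h$. Taking the maximum of these constants over all pairs
$i,j$ gives (\ref{half}).
\end{proof}

\subsection{Pyramids and Skeletons}\label{pyramid-subsec}

We now prepare the proof of Thm.~\ref{tradeoff}. Fix $P$, $Q$, $\ell$ and
$h$ as there, with $\ell$ large in terms of $P$ and $Q$.

The {\bf pyramid} $V$ consists of the pairs $(i,j)$ of non-negative
integers whose {\bf depth} $i+j$ is at most $h$. Its root is $(0,0)$, and
the vertices of depth $h$ form its bottom. Every other vertex $(i,j)$ has
the successors $(i+1,j)$ and $(i,j+1)$. With $N=|V|$, we have
$N+1\leq(h+2)^2/2\leq\ell$.

A partial assignment of truth values to $V$ is {\bf harmless} if the root
is not true, no bottom vertex is false, and no false vertex has two true
successors. The next lemma is a form of Cook's argument for
pyramids~\cite{C74}; see also~\cite{RM99}.

\begin{lemma}\label{adversary}
There is a strategy for assigning truth values to any $h$ distinct
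vertices, presented one at a time, such that the assignment stays harmless.
(\emph{Proof in the Appendix})
\end{lemma}

Let $D=\ell^6$ and $d=\lceil22\log\ell\rceil$. A {\bf slot} is an address
with $d$ letters. We use a proposition $[v,\kappa]$ for each $v\in V$ and
$\kappa\in\{1,\dots,D\}$, and a proposition $[w]$ for each slot $w$. These
are distinct strings with $d+1$ letters. Let $\cH$ be the set of all rules
\[
\begin{array}{ll}
G\Leftarrow[v,\kappa],\se & \text{where $v$ is the root,}\\
{[v,\kappa]}\Leftarrow[v',\kappa'],[v'',\kappa''] &
   \text{where $v',v''$ are the first and second successor of $v$,}\\
{[v,\kappa]}\Leftarrow\se,\se & \text{where $v$ is a bottom vertex.}
\end{array}
\]
Then $|\cH|\leq(N+1)D^3\leq\ell^{19}$.

A {\bf placement} is an injection $\nu$ from $\cH$ to the slots. Given
$\nu$ and $\cH'\subseteq\cH$, the {\bf test table} for $\cH'$ is a complete
binary tree of depth $d$ built with $\mathtt{node}$. It holds each
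$\rho\in\cH'$ in slot $\nu(\rho)$, and the tautology
$[w]\Leftarrow[w],[w]$ in every other slot $w$. Its size lies between $2^d$
and $2^d(3d+8)$, and hence between $\ell^{22}$ and $\ell^{23}$. Since all
slots hold different rules, no subterm $\mathtt{node}(\dots)$ occurs twice
in it.

We need two kinds of test table.
\begin{itemize}
\item A {\bf choice} is a function $\alpha:V\to\{1,\dots,D\}$. Let
$\cH_\alpha$ consist of the $N+1$ rules in $\cH$ that use only $G$, $\se$
and the propositions $[v,\alpha(v)]$, and let $z_\alpha$ be its test table.
Then $G$ has a proof from $z_\alpha$ of weight at most
$(N+1)(4d+8)\leq50(h+2)^2\log\ell$.
\item A {\bf valuation} $\beta$ gives a truth value to each $[v,\kappa]$.
It makes $\se$ true, and $G$ and all $[w]$ false. Let $z^\beta$ be the test
table for the set of rules in $\cH$ that are true under $\beta$. Then $G$
has no proof from $z^\beta$.
\end{itemize}

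To compare derivations that select atoms in different orders, we use
skeletons~\cite{DM93}. A {\bf skeleton} $\sigma$ is a finite tree of
{\bf places}, whose root stands for $Q$. Each place is either an {\bf open}
leaf, or it is labelled with a renamed clause of $P$ and has one child
standing for each body atom. We write $|\sigma|$ for the number of labelled
places. A skeleton is {\bf complete} if it has no open place. We write
$\sigma\subseteq\tau$ if $\tau$ is obtained from $\sigma$ by repeatedly
labelling open places.

The {\bf equations} of $\sigma$ equate the head at each labelled place with
the atom for which the place stands. If they have an MGU $\theta$, let
$s_\sigma=Z\theta$. We say that $\sigma$ {\bf accepts} a table $z$ if the
equations are solvable with $Z=z$, that is, if $z$ is an instance of
$s_\sigma$. If $\sigma\subseteq\tau$ and $\tau$ accepts $z$, then $\sigma$
accepts $z$ and $s_\tau$ is an instance of $s_\sigma$.

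A derivation solves the equations of its skeleton one at a time. Hence each
node of an SLD-tree of $Q[z]$ has a skeleton that accepts $z$, and the open
places correspond to the atoms of the query at this node. The children of
the node correspond to exactly those ways of labelling the selected place
after which the skeleton still accepts $z$. Moreover, $Q[z]$ has a
refutation of length $k$ if and only if some complete $\sigma$ with
$|\sigma|=k$ accepts $z$.

Let $K(\sigma)$ be the set of slots $w$ for which $s_\sigma/w$ is defined.
These are the slots that $\sigma$ {\bf reads}. If $\sigma\subseteq\tau$ and
$\tau$ accepts some table, then $K(\sigma)\subseteq K(\tau)$. The following
lemma needs some care because clause heads may be non-linear, so that a
single step can compare large parts of a table.

\begin{lemma}\label{local}
Suppose $|\sigma|\leq\ell$ and $\sigma$ accepts a test table $z$. Then
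$|K(\sigma)|\leq\ell^2$, and $\sigma$ accepts every test table that agrees
with $z$ on $K(\sigma)$.
\end{lemma}

\begin{proof}
Every non-variable subterm $u$ of $s_\sigma=Z\theta$ equals $t\theta$ for
some non-variable term $t$ occurring in the equations. For otherwise, we
could replace $u$ with a fresh variable throughout the bindings of
$\theta$. This would give a unifier that binds $Z$ to a term with fewer
function symbols, although $\theta$ is most general.

The equations contain $O(\ell)$ symbols. Hence for large $\ell$, the term
$s_\sigma$ has at most $\ell^2/2$ different non-variable subterms. The
parents of the slots in $K(\sigma)$ hold non-variable subterms of
$s_\sigma$. These are pairwise different, since their instances in $z$ are.
Thus $|K(\sigma)|\leq\ell^2$.

Each slot outside $K(\sigma)$ lies properly below an address at which
$s_\sigma$ has a variable. In $z$, this variable is instantiated to a term
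$\mathtt{node}(\dots)$, which occurs only once. So the variable occurs only
once in $s_\sigma$. We can therefore rebind all such variables
independently to match the second table.
\end{proof}

\section{Charging for the Whole Table}\label{whole-sec}

The proof checker of Sec.~\ref{lower-sec} looks at only a small part of its
table. This is normal for programs that access a search tree. The following
proposition shows that a superpolynomial lower bound which avoided this
feature would separate $\mathrm{P}$ from $\mathrm{NP}$.

\begin{propo}
Suppose that $|z|$ is added to the cost of each query with table $z$. If
$\mathrm{P}=\mathrm{NP}$, then statement (\ref{strong}) of Thm.~\ref{main}
holds with $g_i(t)=t$ for all $i$.
\end{propo}

\begin{proof}
Let each enumerator traverse $z$ first, so that $t_i(Q)\geq|z|$ and
$r(A)\geq|z|$. Apply the construction of Sec.~\ref{merge-sec} with
$f_i(t)=t$. Condition (\ref{compose}) was used only to count the guesses of
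$A$ in step (ii). Given $z$, $Q$, $j$, and $s$ in unary, it is in
$\mathrm{NP}$ to decide whether a partial guess extends to an atom that
passes the test in this step. Here $E_j$ is simulated with shared terms.
Decide this question after each guessed bit, and reject if the answer is
no. Only atoms in $R(Q)$ pass, and so the number of runs is polynomial in
$t_i(Q)$. Round $t$ now takes time polynomial in $t+|z|$, which preserves
all bounds on the lengths of runs. Thus Lemma~\ref{machines} and
Thm.~\ref{merged} still hold.
\end{proof}

\section{Related Work}\label{related-sec}

The closest work is that of {\bf Smaus}, {\bf Hill} and
{\bf King}~\cite{SHK}, from which we take the question and all correctness
conditions. They verify given programs and do not bound their cost.
Theorem~\ref{main} shows that in our setting, their conditions admit a
program for every relation that has versions, and that no larger class of
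definite programs has a smaller worst-case overhead, up to polynomials.

{\bf Naish}~\cite{N92} recommends one version for each mode, and the
Mercury compiler of {\bf Somogyi}, {\bf Henderson} and
{\bf Conway}~\cite{mercury} generates versions by reordering atoms. Our
notion of version is more liberal, and the two versions in our lower bound
use different algorithms. {\bf L\"uttringhaus-Kappel}~\cite{L93} generates
more expressive delay declarations automatically. Theorem~\ref{tradeoff}
applies to any such control, provided it does not flounder.

{\bf Pettorossi}, {\bf Proietti} and {\bf Renault}~\cite{PPR05} use modes
to specialise programs and reduce their nondeterminism. {\bf Lozov},
{\bf Verbitskaia} and {\bf Boulytchev}~\cite{LVB19} obtain solvers by
running verifiers backwards, and improve them by specialisation. These
works speed up particular programs. Our lower bound concerns all programs
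for a relation.

Recording the history of a computation, and combining algorithms for a
function and its inverse into one bidirectional machine, go back to
{\bf Bennett}~\cite{B73}. His machine runs both algorithms to completion,
so each direction pays for both. The budgets of
Subsec.~\ref{balance-subsec} serve to avoid this.

The rules $\cH$, the two kinds of test instance and the technique of thick
sets are due to {\bf Raz} and {\bf McKenzie}~\cite{RM99}, who used them for
monotone circuit depth. For later accounts of the technique and the
associated hitting arguments, see~\cite{GPW18,RY20,BK23}. Our proof adapts
it. Their theorem does not apply directly, because a program can test that
a rule is absent, and because the selection rule may reveal far more about
the table than the logarithm of the tree size. We deal with the first
problem by random placement, and with the second by accounting separately
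for the two sides, as in asymmetric communication complexity~\cite{MNSW98}.
Descending into a subtree that is small relative to its weight is familiar
from Prover--Delayer games~\cite{BGL10}.

Half-exponential functions occur in the circuit lower bounds of
{\bf Miltersen}, {\bf Vinodchandran} and {\bf Watanabe}~\cite{MVW99}, where
they also come from composing a bound with itself. We are not aware of an
earlier result in which they describe the cost of a program transformation.

\section{Discussion and Future Work}\label{discussion-sec}

We have characterised the overheads with which versions for incomparable
modes can always be merged. The condition involves only pairs of modes.
Thus, up to polynomials, merging any fixed number of versions costs no more
in the worst case than merging two.

The result has something to say to both sides of the discussion about
multiple modes. Keeping separate versions can save more than any
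quasi-polynomial slowdown, and no control recovers the loss. On the other
hand, once a single program is required, \block\ declarations and well fed
programs achieve the best general guarantee.

The statement is about the worst case. It does not say that well fed
programs are optimal for each individual relation, and the merged program
is not meant for practical use. It would be useful to identify natural
classes of versions that can be merged with polynomial overhead.

Two cases are not covered by the theorem. One is that of comparable modes,
such as a test mode alongside a generating mode, for which our \block\
declarations would not give input selectability. The other is that of
outputs that share large subterms with the inputs and are not charged for
their size.

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{enum}]
Given a version, represent a query by a list of numbered cells, sharing
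common subterms. A cell holds a variable, a reference to another cell, a
function symbol with the numbers of its argument cells, or a subterm of an
input argument. By Lemma~\ref{persist}, an LD-step matches flat, linear
patterns against the inputs of the selected atom and then binds its output
variables. So a clause applies exactly when the principal function symbols
agree, and applying it adds or changes a bounded number of cells. A
deterministic machine can therefore traverse the LD-tree depth first, in
time polynomial in its size, keeping one list for each node on the current
branch. Reading off the answers and removing repetitions takes time
polynomial in $\cost_i(Q)$.

Conversely, extend a given enumerator so that it guesses an atom in its
list, writes the output strings of this atom to streams, and accepts. Take
its clauses in the active mode, together with
\[
\mathtt{p}(Z,X_1,\dots,X_n)\leftarrow
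q_0(Z,\vect{X}_{I_i},\vect{e},\se,\vect{X}_{O_i}),
\]
where $q_0$ is the initial state. The branches of the LD-tree correspond to
the runs. By (\ref{pass}), their number and length, and hence the cost, are
polynomial in $t_i(Q)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{merged}]
Fix a mode $i$.

\smallskip\noindent
{\bf Part 1} (types and modes). All clauses are input-linear, and all
except the one for $\mathtt{p}$ are simply typed. Reorder the body of that
clause as follows, where $j$ ranges over the modes other than $i$.
\[
\begin{array}{l|l|l}
\text{atoms}&\text{input variables}&\text{output variables}\\ \hline
\mathtt{copy}_k\ (k\in I_i)&X_k&Y_k,\ T_{1k},\dots,T_{mk}\\
\mathtt{gate}_i&T_{ik}\ (k\in I_i)&T_{ik}\ (k\in O_i),\ T_i\\
\mathtt{start}_i&Z,\ \vect{Y}_{I_i},\ T_i&\vect{Y}_{O_i},\ \vect{U}\\
\mathtt{start}_j&Z,\ Y_1,\dots,Y_n,\ \vect{U}&T_j\\
\mathtt{gate}_j&T_{jk}\ (k\in I_i),\ T_j&T_{jk}\ (k\in O_i)\\
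\mathtt{copy}_k\ (k\in O_i)&Y_k,\ T_{1k},\dots,T_{mk}&X_k
\end{array}
\]
Every variable that is not an input of the head is output exactly once,
with a suitable type and before it is used as input. So $P$ is permutation
simply typed.

\smallskip\noindent
{\bf Part 2} (input selectability). By the \block\ declarations, an atom is
selectable exactly if, for some mode, all its inputs in that mode are
non-variable. For each predicate, any two of its $m$ sets of input
positions are equal or incomparable. For $\mathtt{p}$ and the gates, this
follows from the incomparability of $I_1,\dots,I_m$, and for the other
predicates it is immediate. Hence an atom that has variables in its output
positions for mode $i$ is selectable exactly if all its inputs for mode $i$
are non-variable. As no position has the variable type, $P$ has input
selectability.

\smallskip\noindent
{\bf Part 3} (safe positions and robustness). Only the clause for
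$\mathtt{p}$ has more than one body atom. In it, $\mathtt{start}_i$ is in a
safe position, because all copies and gates precede it in the text. The
gates are robust, and so are the copies, since a ground input string
shrinks in each step.

Now consider a simply typed atom using any state of a passive machine
$M_j$. Its registers and streams are ground. Each transition of the first
phase removes a symbol from $U_j$. The second phase never returns to the
first, and it halts by Lemma~\ref{machines}~(\ref{mortal}). So all
predicates of $M_j$ are robust, and $P$ is well fed.

\smallskip\noindent
{\bf Part 4} (size and answers). Consider a delay-respecting derivation of
an $i$-query $Q$. By Lemma~\ref{persist} and Part~2, an atom in it is
selectable exactly if its inputs are non-variable. After the first step,
only the forward copies can proceed. Each of them binds its tokens in its
last step, when $Y_k$ becomes ground. Then $\mathtt{gate}_i$ is resolved,
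and $M_i$ starts on the inputs of $Q$.

Until $M_i$ accepts, no other atom is selectable: the passive machines wait
for $U_0$, their gates wait for them, and the backward copies wait for
these gates. When $M_i$ accepts, it has found some $A\in R(Q)$. At this
point $Y_1,\dots,Y_n$ are the strings of $A$, the vector $\vect{U}$ is
ground, and for $j\neq i$, the term $U_j$ names the canonical first phase
of $M_j$ for $A$. Each passive machine $M_j$ is thus forced to follow its
canonical run, until it accepts or disagrees with a stream. By
Lemma~\ref{machines}~(\ref{agree}), the number of remaining steps,
including those for gates and copies, is polynomial in
$r(A)\leq f_i(t_i(Q))$.

Outside $M_i$, each selected atom unifies with at most one clause head.
Hence a delay-respecting SLD-tree has at most one leaf for each run of
$M_i$. The bound on its size follows from (\ref{pass}) and
Lemma~\ref{machines}~(\ref{few}).

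If the derivation succeeds, then its computed instance is $A$. Conversely,
let $A\in R(Q)$, and consider the branch on which $M_i$ follows its
canonical run for $A$. By Lemma~\ref{machines}~(\ref{agree}), all passive
machines agree with the streams, and so this branch succeeds. Thus $P$
computes $R$ in mode $i$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{adversary}]
Paths lead from vertices to their successors. A path is \emph{clear} if it
has no true vertex. The \emph{cone} of a vertex consists of all vertices
reachable from it. We maintain a path $\Pi$ from the root to a target
$v^*$, such that
\begin{itemize}
\item $\Pi$ is clear and contains all false vertices;
\item there is a clear path from $v^*$ to the bottom;
\item the number of true vertices outside the cone of $v^*$ is at least the
depth of $v^*$.
\end{itemize}
Initially $v^*$ is the root. Let $v$ be presented. If $v$ is on $\Pi$, make
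it false. Otherwise, if some clear path from $v^*$ to the bottom avoids
$v$, make $v$ true. In the remaining case, extend $\Pi$ along a clear path
from $v^*$ to $v$, make $v$ false, and take it as the new target.

Only the third condition in the last case needs an argument. For each new
edge of $\Pi$, leaving a vertex $u$, consider the straight ray that leaves
$u$ in the other direction and ends at the bottom, excluding $u$ itself.
These rays are pairwise disjoint. They lie inside the cone of the old
target and outside the cone of $v$. The path from the old target to $u$ and
then along the ray avoids $v$, so it is not clear. Hence each ray contains
a true vertex, and the condition is preserved.

The first two conditions show that the root is not true, and that each
false vertex above the bottom has a successor that is not true. A false
bottom vertex would be the target. This would require $h$ true vertices as
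well, and thus more than $h$ assigned vertices.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{tradeoff}]
We use the notation of Subsec.~\ref{pyramid-subsec}. Since $\ell$ is large,
we may assume that $P$ has at most $\ell$ clauses, that a skeleton $\sigma$
with $|\sigma|\leq\ell$ has at most $\ell^2$ open places, and that
\begin{equation}\label{large}
\ell^{6\ell}\,2^{-\ell^2}\leq\tfrac12\,\ell^{-4\ell}.
\end{equation}
Suppose that (a) fails. Then for every placement and every choice $\alpha$,
some complete skeleton $\tau_\alpha$ with $|\tau_\alpha|\leq\ell$ accepts
$z_\alpha$. We pick it so that it depends only on the term $z_\alpha$.

\smallskip\noindent
{\bf Part 1} (fixing the placement). Call $\alpha$ {\bf good} if no rule in
$\cH\setminus\cH_\alpha$ is placed in $K(\tau_\alpha)$. Let $\nu$ be
uniformly random. Its restriction to $\cH_\alpha$ determines $z_\alpha$,
and hence $K(\tau_\alpha)$. Given this restriction, every other rule is
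uniformly distributed over the remaining slots. By Lemma~\ref{local}, the
probability that $\alpha$ is not good is at most
\[
\frac{\ell^{19}\cdot\ell^2}{\ell^{22}-\ell}\leq\frac12 .
\]
We can therefore fix a placement for which at least half of all choices are
good.

For each valuation $\beta$, let $\cT_\beta$ be a smallest SLD-tree of
$Q[z^\beta]$, and let $S$ be the maximum size of these trees. If $S$ is
infinite, then (b) holds. Otherwise we show that $S\geq\ell^h/16$.

\smallskip\noindent
{\bf Part 2} (thick sets). We will present vertices to the strategy of
Lemma~\ref{adversary}. Let $F$ be the set of vertices presented so far, and
call the other vertices {\bf free}. Let $\cA$ be a set of choices, any two
of which differ at a free vertex. For a free vertex $v$, a {\bf $v$-line}
of $\cA$ is a class of the equivalence relation ``agree at all free
vertices other than $v$''. Its elements have different values at $v$. We
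call $\cA$ {\bf thick} if all its lines have at least $\ell^2$ elements. We
call a free vertex $v$ {\bf thin} if $\cA$ has more than $|\cA|/\ell^5$
$v$-lines.

If no vertex is thin, then $\cA$ has at most $|\cA|/\ell^4$ lines in total.
In this case, any subset of $\cA$ can be {\bf trimmed} to a thick set,
possibly empty, by removing at most $|\cA|/\ell^2$ elements. To do so,
repeatedly remove a line of the current set that has fewer than $\ell^2$
elements. Each line of $\cA$ gives rise to at most one such removal.

\smallskip\noindent
{\bf Part 3} (the invariant). We maintain $F$, a skeleton $\sigma$, a set
$\cA$ of good choices and a set $\cB$ of valuations. Writing
\[
\mu=\frac{|\cA|}{D^{N-|F|}},\qquad
\delta=\frac{|\cB|}{2^{D(N-|F|)}},
\]
we require the following.
\begin{itemize}
\item[(I1)] $\cA$ is non-empty and thick, and any two of its elements
differ at a free vertex. For all $\alpha\in\cA$, we have
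$\sigma\subseteq\tau_\alpha$.
\item[(I2)] For each $v\in F$, the valuations in $\cB$ agree on
$[v,1],\dots,[v,D]$. For all $\alpha\in\cA$, they give $[v,\alpha(v)]$ the
truth value that the strategy assigned to $v$.
\item[(I3)] $\delta\geq\ell^{-3|\sigma|}\,2^{-|F|}$.
\item[(I4)] For each $\beta\in\cB$, the tree $\cT_\beta$ has a node with
skeleton $\sigma$. The size $S_\beta$ of the subtree at this node satisfies
$S_\beta\leq4S\mu\,\ell^{-|F|}\,(1-1/\ell)^{-|\sigma|}$.
\end{itemize}
By (I1), we have $\mu\leq1$ and $|\sigma|\leq\ell$. So (I3) gives
$\delta\geq\ell^{-4\ell}$, and in particular $\cB$ is non-empty.

Initially $F$ is empty, $\sigma$ is a single open place, and $\cB$ contains
all valuations. The set of all choices has no thin vertex. We obtain $\cA$
by trimming the set of good choices, so that
$\mu\geq1/2-1/\ell^2\geq1/4$. Then (I1)--(I4) hold.

As long as $|F|\leq h$, the invariant has the following consequence.
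\begin{itemize}
\item[$(*)$] Let $\cA'\subseteq\cA$ be non-empty and thick, and suppose
$\sigma'\subseteq\tau_\alpha$ for all $\alpha\in\cA'$. Then $\sigma'$
accepts $z^\beta$ for all $\beta\in\cB$.
\end{itemize}
To see this, consider a rule $\rho\in\cH$ that is placed in $K(\sigma')$.
Every $\alpha\in\cA'$ is good and satisfies
$K(\sigma')\subseteq K(\tau_\alpha)$, and so $\rho\in\cH_\alpha$. Hence if
$[v,\kappa]$ occurs in $\rho$, then $\alpha(v)=\kappa$ for all
$\alpha\in\cA'$. Since $\cA'$ is thick, this implies $v\in F$. By (I2), and
because the assignment is harmless, $\rho$ is true under $\beta$. Thus for
any $\alpha\in\cA'$, both $z_\alpha$ and $z^\beta$ hold $\rho$ in slot
$\nu(\rho)$. In the other slots of $K(\sigma')$, they hold the same
tautologies. Since $\sigma'$ accepts $z_\alpha$, Lemma~\ref{local} gives
$(*)$.

While $|F|<h$, we apply Part~4 if some vertex is thin, and Part~5
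otherwise.

\smallskip\noindent
{\bf Part 4} (presenting a thin vertex $v$). Let $\omega$ be the truth
value that the strategy assigns to $v$. An assignment $\varphi$ of truth
values to $[v,1],\dots,[v,D]$ is {\bf suitable} if each $v$-line of $\cA$
contains some $\alpha$ with $\varphi([v,\alpha(v)])=\omega$. There are at
most $D^N\leq\ell^{6\ell}$ such lines, and each has at least $\ell^2$
different values at $v$. By (\ref{large}), the fraction of unsuitable
assignments is at most $\delta/2$.

Let $\cB_\varphi$ be the set of valuations in $\cB$ that extend $\varphi$,
and let $\delta_\varphi=|\cB_\varphi|/2^{D(N-|F|-1)}$. These numbers are at
most $1$ by (I2), and their average is $\delta$. Hence
$\delta_\varphi\geq\delta/2$ for some suitable $\varphi$. Replace $\cB$
with this $\cB_\varphi$. From each $v$-line of $\cA$, keep exactly one
$\alpha$, chosen so that $\varphi([v,\alpha(v)])=\omega$. Add $v$ to $F$.

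Now (I2) and (I3) hold by construction, and any two choices that were kept
differ at a free vertex. For thickness, take a choice $\alpha$ that was
kept and a free vertex $u$. The elements of the old $u$-line through
$\alpha$ lie on different $v$-lines. The representatives of these $v$-lines
all lie on the new $u$-line through $\alpha$, which thus has at least
$\ell^2$ elements. So (I1) holds. Since $v$ was thin, $\mu$ has grown by a
factor of more than $D/\ell^5=\ell$, and so (I4) holds.

\smallskip\noindent
{\bf Part 5} (a derivation step). By $(*)$, $\sigma$ accepts $z^\beta$ for
each $\beta\in\cB$. Since $Q[z^\beta]$ has no refutation, $\sigma$ is not
complete. So each $\cT_\beta$ selects an open place at its current node.
Let $o$ be a place that is selected most often, and keep only the
valuations that select it. This retains at least a fraction $1/\ell^2$ of
$\cB$.

Partition $\cA$ according to the clause $C$ that labels $o$ in
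$\tau_\alpha$, and trim each class to a thick set $\cA_C$. There are at
most $\ell$ classes, and so
\[
\sum_C|\cA_C|\geq(1-1/\ell)\,|\cA| .
\]
From now on, consider only clauses $C$ for which $\cA_C$ is non-empty. Let
$\sigma_C$ be obtained from $\sigma$ by labelling $o$ with $C$. By $(*)$,
$\sigma_C$ accepts $z^\beta$ for all $\beta\in\cB$. Hence the current node
of $\cT_\beta$ has a child with skeleton $\sigma_C$. Let $S_{\beta,C}$ be
the size of the subtree at this child. Since
$\sum_CS_{\beta,C}\leq S_\beta$, there is for each $\beta$ a clause $C$
with
\[
\frac{S_{\beta,C}}{|\cA_C|}\leq\frac{S_\beta}{(1-1/\ell)\,|\cA|}.
\]
Choose a clause $C$ that satisfies this for at least a fraction $1/\ell$ of
$\cB$, and keep only those valuations. Replace $\sigma$ with $\sigma_C$,
and $\cA$ with $\cA_C$. Then (I1) and (I2) are preserved. In total,
$\delta$ has fallen by a factor of at most $\ell^3$, which gives (I3). The
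last inequality gives (I4).

\smallskip\noindent
{\bf Part 6} (conclusion). Part~5 increases $|\sigma|$, which never exceeds
$\ell$. Therefore we eventually reach $|F|=h$. For any $\beta\in\cB$, (I4)
then yields
\[
1\leq S_\beta\leq4S\,\ell^{-h}\,(1-1/\ell)^{-\ell}\leq16\,S\,\ell^{-h}.
\]
Thus $S\geq\ell^h/16$, and (b) holds for a table $z^\beta$ at which the
maximum $S$ is attained.
\end{proof}

\end{document}
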